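# The Price of Forgetting the Order: Lower Bounds and Convergence Theorems for Set and Operator Induction

Claude

*Autonomous unpublished manuscript*

**Abstract.** We determine how far Solomonoff's convergence theorems for unordered data can be extended. Suppose that a $k$-bit law governs some symbols of the data, and that the others, such as the questions, are arbitrary. A known method that uses the order of the examples has total expected error at most $k\ln2+O(\log k)$ on the governed symbols, for all laws at once. We prove that the best such bound for a method that ignores the order is $\Theta(2^k)$, in both squared and Kullback–Leibler error. No computability is required of the methods.

The lower bound holds for ordinary operator induction if the method is not told the length of the questions. It also holds for noiseless classification with questions of known length, if the law covers only some questions. In that case even $b$ bits of memory about the order leave squared error $\Omega(2^k/(b+1))$, for $b$ up to a constant fraction of $2^k$. For deterministic laws this is tight within a factor $O(k^2)$. We also show that Solomonoff's first solution to operator induction never learns a constant answer to the questions $1,2,3,\dots$.

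*Keywords: algorithmic probability, unordered sets, operator induction, specialists, lower bounds, proof of convergence*

## 1. INTRODUCTION

Solomonoff [1] treats three kinds of induction: from a sequence, from an unordered set of strings, and from an unordered set of question–answer pairs. In each, a generator with a $k$-bit description leads to total expected error at most $k\ln2$. This suggests that nothing is lost by forgetting the order of the examples. Two passages of [1] lead to problems in which the loss is exponential.

The first passage solves the question–answer problem, called operator induction, by conditioning the universal distribution for sets on the question. This converges when the pairs are drawn independently from a computable distribution. Solomonoff's second solution converges for *every* list of questions, and we will see that the first does not. Could some other distribution for sets do better? Like Solomonoff's, it would have to complete a string from any given beginning, without being told in advance where the questions end. We show that finite total error is possible, but that the best bound is $\Theta(2^k)$.

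The second passage considers a learner asked about both Algebra and Linguistics, and observes that $k$ must grow to describe both subjects. One would prefer the errors in Algebra to depend only on the complexity of Algebra. With the order of the examples, this dependence can be made linear. We show that without the order it must be exponential.

Section 2 defines the errors and recalls the bound for sequential prediction.

Section 3 gives a convergence theorem for unordered sets and a matching lower bound. It also shows that for $d$-bit strings, with questions of a fixed but unknown length, forgetting the order multiplies the leading term of the Kullback–Leibler bound by exactly $d$.

Section 4 treats the two solutions to operator induction, and methods that remember a little about the order.

## 2. SEQUENTIAL PREDICTION

The data are binary strings $D_1,D_2,\dots$, each followed by a space symbol $s$. They are read as a stream, one symbol at a time. We write $a$ for the part of the current string already read.

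A *law* $\mu$ is a partial function that assigns to some binary strings $a$ a distribution $\mu(\cdot|a)$ on $\{0,1,s\}$. A random stream *obeys* $\mu$ if, whenever $\mu(\cdot|a)$ is defined, it is the distribution of the next symbol given the whole past. Nothing is assumed about the other symbols. Three cases concern us.

- A *set law* is defined everywhere, so the strings are independent and identically distributed (i.i.d.).
- An *operator law* concerns strings $D_i=Q_iA_i$, with questions $Q_i$ from a prefix-free set. It is defined from the end of the question onward.
- A *subject law* governs the answers to some questions only.

A *predictor* $F$ is any function, computable or not, that gives a distribution for the next symbol. Its squared and Kullback–Leibler errors are

$$
S(F,\mu)=\sup\ \mathbb E\sum\ \sum_{t=0,1,s}\bigl(F(t)-\mu(t|a)\bigr)^2,
\qquad
L(F,\mu)=\sup\ \mathbb E\sum \mathrm{KL}\bigl(\mu(\cdot|a)\,\|\,F\bigr). \tag{1}
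$$

The outer sums run over positions where $\mu$ is defined, and the suprema over streams that obey $\mu$. The first is the error of [1, Eq. (12)]. Pinsker's inequality gives $S\le L$.

Let $k(\mu)$ be the length of the shortest program for $\mu$ on a fixed optimal universal machine. We do not require programs to be self-delimiting, which would add at most $O(\log k)$ bits [2]. List the computable laws as $\mu_1,\mu_2,\dots$ in order of their shortest programs, and put $k_i=k(\mu_i)$. Then $i<2^{k_i+1}$, and the weights

$$
w_i=\frac{2^{-k_i}}{(k_i+1)(k_i+2)}
$$

sum to at most 1.

The following bound comes from the specialists method of Freund, Schapire, Singer and Warmuth [3].

**Theorem 1 (known).** *There is a predictor with $L(F,\mu_i)\le k_i\ln2+2\ln(k_i+2)$ for every $i$.*

*Proof.* Start with the weights $w_i$, and predict by the weighted average of the laws defined at $a$. After seeing $t$, multiply the weight of each such law by $\mu_i(t|a)/F(t)$. If the average is undefined, predict arbitrarily. In that case, or if $F(t)=0$, leave the weights alone.

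The total weight never changes. So the sum of $\ln(\mu_i(t|a)/F(t))$, over the positions so far where $\mu_i$ is defined, is at most $\ln(1/w_i)$. If the stream obeys $\mu_i$, the conditional expectation of each term is the divergence in (1). ∎

Lattimore, Hutter and Gavane [4] showed that the normalized sequential universal distribution itself learns decidable deterministic patterns amid arbitrary data. Bauwens and Kuznetsov [5] bound its total squared error on such patterns, and show that its total absolute error can diverge slowly. Those results concern one particular predictor, which sees the order. Our main lower bounds concern every predictor that does not.

## 3. INDUCTION ON UNORDERED SETS

### 3.1. The problem and a solution

A predictor is *unordered* if it depends only on $a$ and on the multiset of completed strings. Both solutions in [1] are unordered. So is every Bayesian mixture of i.i.d. or conditionally independent models, including that of Young [6], and every rule that selects such a model by penalized likelihood. The predictor of Theorem 1 is not.

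In language identification in the limit, a learner loses no power by keeping only the set and number of its examples [7]. Here too, finite error remains possible.

**Theorem 2.** *There is an unordered predictor such that, for every $i$,*

$$
L(F,\mu_i)\le\pi i<\pi\,2^{k_i+1}.
$$

Building an estimate from pairwise comparisons is an idea of Le Cam [8] and Birgé [9]. We compare each pair of laws by a Bayesian mixture on their common domain.

*Proof.* Let $W_{ij}$ be the product of the probabilities that $\mu_i$ gave to the symbols read so far, taken over positions where both $\mu_i$ and $\mu_j$ were defined. It does not depend on the order of the completed strings. When both laws are defined at $a$, put

$$
p_{ij}(t)=\frac{i^{-2}W_{ij}\,\mu_i(t|a)+j^{-2}W_{ji}\,\mu_j(t|a)}{i^{-2}W_{ij}+j^{-2}W_{ji}}.
$$

Use the uniform distribution if the denominator vanishes. Thus $p_{ij}=p_{ji}$. With $h$ and $j$ ranging over the laws defined at $a$, let

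$$
z(t)=\sup_h\,\inf_j\,p_{hj}(t),\qquad Z=\sum_t z(t),\qquad F(t)=z(t)/Z. \tag{2}
$$

Take $F$ uniform if $Z=0$.

Suppose that $\mu_i$ is defined at $a$. For every $h$ we have $\inf_jp_{hj}(t)\le p_{hi}(t)=p_{ih}(t)$. Hence

$$
\inf_jp_{ij}(t)\le z(t)\le\sup_jp_{ij}(t).
$$

Let $\phi(x,y)=x\ln(x/y)-x+y$. As a function of $y$ with values in $[0,\infty]$, it is continuous, decreases up to $y=x$, and increases afterwards. Therefore

$$
\phi(\mu_i(t|a),z(t))\le\sum_j\phi(\mu_i(t|a),p_{ij}(t)).
$$

Summing over $t$ and using $\ln Z\le Z-1$ gives

$$
\mathrm{KL}(\mu_i\|F)\le\sum_t\phi(\mu_i(t|a),z(t))\le\sum_j\mathrm{KL}(\mu_i\|p_{ij}). \tag{3}
$$

If $Z=0$, the middle expression is infinite and (3) still holds.

Now let the stream obey $\mu_i$, so that $W_{ij}>0$ almost surely. Over the positions common to $\mu_i$ and $\mu_j$, the product of the probabilities given by $p_{ij}$ telescopes to

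$$
\frac{i^{-2}W_{ij}+j^{-2}W_{ji}}{i^{-2}+j^{-2}}\ \ge\ \frac{W_{ij}}{1+i^2/j^2}.
$$

Taking logarithms and expectations, the $j$th term on the right of (3) has expected total at most $\ln(1+i^2/j^2)$. Finally,

$$
\sum_{j\ge1}\ln(1+i^2/j^2)\le\int_0^\infty\ln(1+i^2/x^2)\,dx=\pi i. \qquad ∎
$$

### 3.2. A matching lower bound

Theorem 2 is optimal up to a constant factor, even for the set and operator laws of [1].

**Theorem 3.** *For each $d\ge1$ there are $d$ set laws and $d$ operator laws on $d$-bit strings such that every unordered predictor has $S(F,\mu)\ge d/512$ for one of them. Each operator law has questions of a single length. When $d$ is a power of 2, all these laws have $k(\mu)\le\log_2d+O(1)$.*

Together, Theorems 2 and 3 give our main result:

$$
\inf_{F\text{ unordered}}\ \max_{k(\mu)\le k}S(F,\mu)=\Theta(2^k), \tag{4}
$$

and likewise for $L$.

The reason is that an unordered predictor cannot detect a short stretch of data once a long random stretch has been mixed with it. It can therefore be made to pay for the same lesson many times. The next lemma expresses this effect, which is familiar from privacy by shuffling [10]. Distance means total variation distance.

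**Lemma 1.** *Let $G$ be a distribution on a finite set, with all probabilities at least $\gamma>0$, and let $m<n$. The multiset formed from any $m$ given elements and $n-m$ independent draws from $G$ is within distance*

$$
\frac{m}{2\sqrt{\gamma(n-m)}}
$$

*of the multiset of $n$ independent draws.*

*Proof.* Put $h=n-m+1$. Compare one given element $D$ together with $h-1$ draws against $h$ draws. At a multiset containing $N_D$ copies of $D$, the likelihood ratio is $N_D/(hG(D))$. Under $h$ draws this ratio has mean 1 and variance at most $1/(h\gamma)$. So the distance is at most $1/(2\sqrt{h\gamma})$.

Adding the same $m-1$ independent elements to both multisets cannot increase their distance. Now replace the $m$ given elements by draws, one at a time. ∎

*Proof of Theorem 3.* **The laws.** Let $u_0=2^{d+4}$ and $u_j=u_{j-1}^{10}$. For $r\ge1$ and $1\le\ell\le d$, put $j(r,\ell)=(r-1)d+\ell$.

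- The set law $P_r$ generates $d$ independent bits. Bit $\ell$ equals 1 with probability $\frac12+1/u_{j(r,\ell)}$.
- The operator law $B_\ell$ takes the first $\ell-1$ bits as the question. It answers with $d-\ell+1$ fair coin tosses.

If $d=2^\kappa$, a string of $\kappa+1$ bits specifies both $d$ and any one of $P_1,\dots,P_d,B_1,\dots,B_d$. This gives the complexity bound.

**The streams.** Let $X_r$ be the i.i.d. stream from $P_r$. Let $G_{r,\ell}$ draw the first $\ell-1$ bits as $P_r$ does, and the others by fair tosses. The stream $Y_\ell$ has independent strings. Its $n$th string is drawn from $G_{r,\ell}$, where $r$ is the least positive integer with $n\le u_{rd}^3$. Thus $Y_\ell$ obeys $B_\ell$.

Fix $r$ and $\ell$, and write $j=j(r,\ell)$, $u=u_j$ and $v=u_{j-1}$. The *window* $(r,\ell)$ consists of the strings $D_{n+1}$ with $u\le n<u^3$. Different windows are disjoint.

We claim that for $u\le n\le u^3$, the multisets of the first $n$ strings of $X_r$ and of $Y_\ell$ are within distance

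$$
\frac1v+\frac{2\sqrt n}{u}. \tag{5}
$$

Indeed, all but at most $v^3$ of these strings of $Y_\ell$ come from $G_{r,\ell}$. Apply Lemma 1 with $\gamma=4^{-d}$, $m\le v^3$ and $n-m\ge v^{10}/4$. The distance to $n$ draws from $G_{r,\ell}$ is at most $2^d/v^2\le1/v$.

A coin with probability $\frac12+\delta$ has divergence at most $4\delta^2$ from a fair coin. So

$$
\mathrm{KL}(P_r\|G_{r,\ell})\le\sum_{h\ge j}4/u_h^2\le5/u^2.
$$

Pinsker's inequality for $n$ draws gives the second term of (5).

**The errors.** We use Le Cam's two-point method [8]. Take $u\le n<u^2/32$. There are at least $u^2/64$ such $n$, and for each of them (5) is less than $\frac12$.

Let $f$ be the probability that $F$ gives to a 1 at bit $\ell$ of $D_{n+1}$. It is a function of the multiset and of the preceding $\ell-1$ bits. Those bits are independent of the multiset, and have the same distribution in both streams. So the two distributions of the predictor's input have common mass at least $\frac12$. For every input,

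$$
\Bigl(f-\frac12\Bigr)^2+\Bigl(f-\frac12-\frac1u\Bigr)^2\ge\frac1{2u^2}.
$$

The expected errors at this position in $X_r$ and in $Y_\ell$ therefore add up to at least $1/(4u^2)$. Over window $(r,\ell)$ they add up to at least $1/256$. Summing over $r,\ell\le d$,

$$
\sum_{r=1}^dS(F,P_r)+\sum_{\ell=1}^dS(F,B_\ell)\ge\frac{d^2}{256}.
$$

One of the $2d$ terms is at least $d/512$. ∎

The questions of $Y_\ell$ are independent of its answers, and only finitely many were used. By averaging, they can be replaced by a fixed list, as in [1].

### 3.3. Strings of fixed length

For strings of a fixed length we can find the exact leading constant.

**Theorem 4.** *Fix $d$, and restrict (1) to streams of $d$-bit strings.*

*(a) One unordered predictor has $L(F,\mu)\le d\,(k\ln2+2\ln(k+2))$, where $k=k(\mu)$, for all computable set laws and all computable operator laws whose questions are the strings of some one length.*

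*(b) If $F$ is unordered and $L(F,B_\ell)$ is finite for $\ell=1,\dots,d$, then*

$$
L(F,P_r)\ge d\,k(P_r)\ln2-O(1)
$$

*for infinitely many $r$. The constant depends only on $d$ and the reference machine.*

*Proof.* (a) For each $\ell$, predict bit $\ell$ by a separate Bayesian mixture, with weights $w_i$, of the laws defined at all $(\ell-1)$-bit strings. Predict $s$ after $d$ bits. Each position governed by $\mu_i$ costs at most $\ln(1/w_i)$ in total.

(b) Let $\varepsilon(r,\ell)$ and $\lambda(r,\ell)$ be the expected Kullback–Leibler errors at bit $\ell$, summed over window $(r,\ell)$, in $Y_\ell$ and in $X_r$ respectively. By hypothesis, $\sum_{r,\ell}\varepsilon(r,\ell)$ is finite. So infinitely many $r\ge6$ have $\varepsilon(r,\ell)\le1/r$ for all $\ell$. Fix such an $r$ and any $\ell$. Take $u$ and $v$ as before, and note that $v\ge r$.

Consider the multiset of the first $u$ strings together with the list of strings in the window. Let $X$ and $Y$ be its distributions in the two streams. Define $X'$ and $Y'$ by one change: bit $\ell$ of each window string equals 1 with the probability that $F$ gives to 1. The chain rule yields

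$$
\mathrm{KL}(X\|X')\le\lambda(r,\ell),\qquad \mathrm{KL}(Y\|Y')\le1/r.
$$

We couple $X'$ and $Y'$. By (5), their initial multisets can be made to differ with probability at most $1/v+2/\sqrt u$. While the two agree, the first $\ell$ bits of each new string follow the same rule. The later bits differ with probability at most $2/u^{10}$ per string, and there are fewer than $u^3$ strings. So $X'$ and $Y'$ are within distance $2/v\le2/r$.

Let $H$ be the event that bit $\ell$ equals 1 in more than a fraction $\frac12+\frac1{2u}$ of the window strings. Chebyshev's inequality bounds both $Y(H)$ and $1-X(H)$ by $2/u\le1/r$. Since $\phi(x,y)\ge y/2-x$,

$$
1/r\ge\mathrm{KL}(Y\|Y')\ge\phi(Y(H),Y'(H))\ge Y'(H)/2-1/r.
$$

Thus $Y'(H)\le4/r$ and $X'(H)\le6/r$. Applying the data processing inequality to $H$,

$$
\lambda(r,\ell)\ge(1-1/r)\ln(r/6)-\ln2\ge\ln r-3.
$$

Sum over $\ell$, and use $k(P_r)\le\log_2r+O(1)$. ∎

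The case $d=2$ has one-bit questions and one-bit answers, so the end of the question is known. Even there, no unordered predictor satisfies both the set and the operator convergence theorems of [1] in their Kullback–Leibler form. Any finite bound for coin-toss answers doubles the bound for sets.

## 4. OPERATOR INDUCTION

### 4.1. First solution

Solomonoff's first solution applies the distribution

$$
P_M(D_1,\dots,D_n)=\sum_j\alpha_j\prod_{i=1}^nR_j(D_i)
$$

to the pairs $D_i=(Q_i,A_i)$. As usual, we take the $R_j$ to be the lower semicomputable semimeasures on strings. The weight $\alpha_j$ is $2^{-l}$, where $l$ is the length of the shortest self-delimiting description of $R_j$. The next answer $A$ receives probability proportional to $P_M(D_1,\dots,D_n,(Q_{n+1},A))$.

This predictor does not attain even the exponential bound of Theorem 2. Write $K$ for prefix complexity.

**Theorem 5.** *Let $Q_i=i$. For every universal reference machine, and uniformly in $n$ and the answers,*

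$$
P_M(D_1,\dots,D_n)=\Theta\bigl(n^{-n}\,2^{-K(A_1,\dots,A_n)}\bigr). \tag{6}
$$

*Hence there is a $c>0$ such that the first solution gives every answer $A$ probability at least $c\,2^{-K(A)}$ at every step. If all the answers are 0, its total squared error after $n$ questions is $\Theta(n)$.*

The factor $n^{-n}$ is the known price that i.i.d. models pay for distinct observations; see Vovk [11]. It is also known that $2^{-K}$ is unsuitable for prediction [12]. What connects these facts is that one i.i.d. model can approach $n^{-n}$ for only a few values of $n$.

**Lemma 2.** *If $p_i\ge0$ and $\sum_ip_i\le1$, then $\sum_{n\ge1}n^np_1\cdots p_n\le90$.*

*Proof.* Put $x_n=n^np_1\cdots p_n$ and $T_n=p_1+\dots+p_n$. Divide the indices into blocks $N\le n<2N$, where $N$ is a power of 2. The arithmetic–geometric mean inequality, applied to $p_1,\dots,p_{n-1}$, gives

$$
x_n\le e\,n\,p_nT_{n-1}^{\,n-1}\le2eN\,p_nT_{n-1}^{\,N-1}\le2e\,(T_n^N-T_{n-1}^N).
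$$

So each block contributes at most $2e$.

Call a block *heavy* if $\sum_{N/2<i<2N}p_i>1/8$. Each $i$ occurs in at most two of these sums, so at most 15 blocks are heavy. For $n$ in any other block, put $h=\lfloor n/2\rfloor$. Apply the mean inequality separately to the first $h$ factors and the last $n-h$:

$$
x_n\le\frac{n^n}{h^h(n-h)^{n-h}}\,8^{-(n-h)}\le2^n8^{-n/2}=2^{-n/2}.
$$

The total is at most $30e+\sum_n2^{-n/2}<90$. ∎

*Proof of Theorem 5.* The uniform distribution on $D_1,\dots,D_n$ has a description of length $K(A_1,\dots,A_n)+O(1)$. Its term gives the lower bound in (6).

For the upper bound we use the coding theorem [2]: a nonnegative lower semicomputable function on finite objects with finite sum is $O(2^{-K})$. Enlarge $P_M$ to a lower semicomputable function $\widetilde P$ by summing over all descriptions. Apply Lemma 2 to each described semimeasure $R$, with $p_i=\sum_AR((i,A))$. By Kraft's inequality,

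$$
\sum_n\ \sum_{A_1,\dots,A_n}n^n\,\widetilde P\bigl((1,A_1),\dots,(n,A_n)\bigr)\le90.
$$

The coding theorem now gives (6).

By (6), the predicted probability of $A$ is within a constant factor of

$$
\frac{2^{-K(A_1,\dots,A_n,A)}}{\sum_{A'}2^{-K(A_1,\dots,A_n,A')}}.
$$

The numerator is $\Omega(2^{-K(A_1,\dots,A_n)-K(A)})$. The denominator is $O(2^{-K(A_1,\dots,A_n)})$, again by the coding theorem. This proves the second assertion, and taking $A=1$ proves the third. ∎

### 4.2. Second solution

The second solution is told where each question ends, and has error at most $k\ln2$ when a law with a self-delimiting $k$-bit description governs *all* the answers. We now show that no unordered method extends this guarantee to a simple subject amid other material.

We allow the predictor some knowledge of the order. A predictor has *$b$ bits of order memory* if it keeps a state with at most $2^b$ values in addition to the whole multiset. After each string, the new state is any function of the old state, the multiset and that string. Predictions may depend on the state, the multiset and $a$. Unordered predictors have $b=0$.

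The example has $N=2^\kappa$ players. A question names two of them in increasing order, using $2\kappa$ bits. Its one-bit answer tells which of them wins their match. The subject law $\nu_i$ says that player $i$ wins every match he plays, and says nothing about other matches. Thus $k(\nu_i)\le\kappa+O(1)$.

**Theorem 6.** *For every predictor with $b$ bits of order memory there is a player $i$ with*

$$
S(F,\nu_i)\ge\frac1{2048}\left\lfloor\frac{N}{2b+4}\right\rfloor. \tag{7}
$$

*This error occurs on a fixed list of fewer than $N^2$ examples, with no question repeated.*

Thus an error bound polynomial in $k$ requires $2^k/\mathrm{poly}(k)$ bits about the order.

Memory lower bounds are known for prediction with ordinary experts [13, 14], and the deterministic bounds of [14] are the closest to ours. They restrict the learner's entire memory. If the multiset were free, as it is here, they would disappear, because it determines every expert's total loss.

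### 4.3. Lower bound proof

Call a match an *upset* if the predictor gave its actual result probability at most $\frac12$. For any question, at least one of the two results would be an upset. We will construct rounds that have many different orderings. These give upsets to different players, but leave the predictor with the same multiset and state.

Put $g=b+2$ and $R=\lfloor N/(2g)\rfloor$. We may assume $R\ge1$. There will be $R$ rounds, in each of which $g$ previously unbeaten players lose. At the start of a round, let $V$ be the set of unbeaten players. No two of them have met, and $|V|\ge N/2+g\ge2g$.

**Choosing the losers.** Choose distinct players $x_1,y_1,\dots,x_g,y_g$ uniformly from $V$. Present the results "$x_h$ beats $y_h$" for $h=1,\dots,g$. Given the earlier results and the $h$th question, its two results are equally likely. So the expected number of upsets is at least $g/2$.

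This number never exceeds $g$, so it is at least $g/4$ with probability at least $\frac13$. Fix $y_1,\dots,y_g$ for which the conditional probability of this event is at least $\frac13$. Put $V'=V\setminus\{y_1,\dots,y_g\}$.

**Completing the round.** Each tuple $x=(x_1,\dots,x_g)$ of distinct members of $V'$ defines a *version* of the round. First present the $g$ results above. Then present, in lexicographic order, all remaining matches between $V'$ and $\{y_1,\dots,y_g\}$, each won by the member of $V'$. All versions end with the same multiset.

**Choosing the state.** For each state $\sigma$, let $U_\sigma\subseteq V'$ consist of the players who win an upset in some version that ends in $\sigma$. We claim that some $U_\sigma$ has more than $|V'|/256$ members.

Suppose not. For a fixed $\sigma$, any $h$ specified entries of a random $x$ all lie in $U_\sigma$ with probability at most $256^{-h}$. The probability that at least $g/4$ entries lie in $U_\sigma$ is therefore at most

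$$
2^g\,256^{-g/4}=2^{-g}.
$$

The probability that this happens for some $\sigma$ is at most $2^{b-g}=\frac14$. But it happens whenever the first $g$ matches contain at least $g/4$ upsets, which has probability at least $\frac13$. This contradiction proves the claim.

Choose such a $\sigma$, and give one mark to each member of $U_\sigma$. Begin the next round from this state and the common multiset.

**Choosing the subject.** Each round awards more than $N/512$ marks, so some player $i$ receives at least $R/512$. Stop after the last round in which he is marked. He is still unbeaten.

In each round that marks him, use a version that ends in the chosen state and in which he wins an upset. In every other round, use any version that ends in the chosen state. Each round then starts from the multiset and state for which it was constructed, so all these upsets occur.

The resulting list obeys $\nu_i$ and repeats no question. Each upset won by $i$ contributes at least $\frac14$ to the squared error. This proves (7). ∎

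### 4.4. Alternative induction techniques

Call a law *deterministic* if its probabilities are all 0 or 1. For such laws, Theorem 6 describes the value of order memory to within a factor $O(k^2)$.

**Theorem 7.** *Given $k\ge1$ and $b\ge2k+2$, there is a predictor with $b$ bits of order memory such that*

$$
S(F,\mu)=O\bigl(k+k^22^k/b\bigr)
$$

*for every deterministic law with $k(\mu)\le k$.*

For smaller $b$, Theorem 2 already suffices. The method below is a weighted vote of specialists [3], with resets to save memory.

*Proof.* Put $g=\lfloor b/(2k+2)\rfloor$. There are fewer than $2^{k+1}$ laws to consider. A law *survives* if no symbol has contradicted it. The survivors are determined by the multiset and $a$.

Start all weights at 1. Give probability 1 to the symbol predicted by the greatest weight of survivors. After a mistake, double the weights of the survivors that predicted the actual symbol. At least as much weight has just been eliminated, so the total surviving weight does not increase. Whenever more than $g$ survivors have weight above 1, reset all weights to 1.

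It suffices to store at most $g$ indices and the exponents of their weights. This takes at most $g(2k+2)\le b$ bits.

Just after a reset, the total weight equals the number of survivors. Just before the next reset, it exceeds the number then surviving by more than $g$. So more than $g$ laws are eliminated in each completed period, and there are at most $1+2^{k+1}/g$ periods.

An obeyed law always survives, and its weight stays below $2^{k+1}$. Each period therefore has at most $k$ mistakes at positions where that law is defined. A mistake has squared error 2, so $S\le2k(1+2^{k+1}/g)$. ∎

The other way to avoid our lower bounds is to restrict the questions. Suppose the strings are i.i.d. from any distribution that obeys $\mu$. Averaging the predictor of Theorem 1 over all orderings of the past gives an unordered predictor, and by convexity it has the same error bound on such data. The exponential price arises when a guarantee must also cover questions that change over time, as the operator convergence theorem of [1] does.

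## REFERENCES

[1] Solomonoff, R.J. (2008) Three kinds of probabilistic induction: universal distributions and convergence theorems. *Comput. J.*, doi:10.1093/comjnl/bxm120.

[2] Li, M. and Vitányi, P. (1997) *An Introduction to Kolmogorov Complexity and Its Applications*. Springer, NY.

[3] Freund, Y., Schapire, R.E., Singer, Y. and Warmuth, M.K. (1997) Using and combining predictors that specialize. *Proc. 29th ACM STOC*, 334–343.

[4] Lattimore, T., Hutter, M. and Gavane, V. (2011) Universal prediction of selected bits. arXiv:1107.5531.

[5] Bauwens, B. and Kuznetsov, G. (2026) Solomonoff induction of selected bits and online classification. arXiv:2610.18632.

[6] Young, N. (2026) Hierarchical Solomonoff induction: an unbounded machine learning model. arXiv:2608.01005.

[7] Fulk, M.A. (1990) Prudence and other conditions on formal language learning. *Inf. Comput.*, **85**, 1–11.

[8] Le Cam, L. (1973) Convergence of estimates under dimensionality restrictions. *Ann. Statist.*, **1**, 38–53.

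[9] Birgé, L. (2006) Model selection via testing: an alternative to (penalized) maximum likelihood estimators. *Ann. Inst. H. Poincaré Probab. Statist.*, **42**, 273–325.

[10] Balle, B., Bell, J., Gascón, A. and Nissim, K. (2019) The privacy blanket of the shuffle model. *Proc. CRYPTO 2019*.

[11] Vovk, V. (2025) Exchangeability and randomness for infinite and finite sequences. arXiv:2512.22162.

[12] Hutter, M. (2006) Sequential predictions based on algorithmic complexity. *J. Comput. Syst. Sci.*, **72**, 95–117.

[13] Srinivas, V., Woodruff, D.P., Xu, Z. and Zhou, S. (2022) Memory bounds for the experts problem. arXiv:2204.09837.

[14] Woodruff, D.P., Zhang, F. and Zhou, S. (2023) Streaming algorithms for learning with experts: deterministic versus robust. arXiv:2303.01709.
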